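\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\e}{\mathrm{e}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\Rock}{Ro\v{c}kov\'{a}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{\sf On Non-parametric Bernstein-von Mises Theorems\\ for BART with Cauchy Leaves}
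\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian Additive Regression Trees (BART) are used both to estimate a regression surface and to attach uncertainty to its summaries. The two goals are in tension, because a prior that adapts to the surface can bias the summaries. The Bernstein-von Mises (BvM) theory of \cite{rockova} handles this tension for one covariate and a self-similar truth, and covers only the overall mean in higher dimensions. We prove a fully non-parametric BvM theorem for sums of trees in every fixed dimension. The prior has $T\geq n\log n$ trees drawn from the usual branching process, with Cauchy step heights of scale $1/T$ in place of Gaussian ones. Jointly over all rectangular subgroups, the posterior is approximated by its efficient Gaussian limit. For regular designs the error is $n^{-1/6}$ up to logarithms, whatever the dimension. The approximation holds for {\sl every} response vector with bounded mean square, so it needs neither smoothness nor self-similarity. It yields simultaneous credible bands with asymptotically exact coverage. The same posterior contracts at adaptive near-minimax rates, and no posterior with these rates can improve on the exponent $1/6$.
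\end{abstract}

\section{Introduction}

This paper asks whether one sum-of-trees posterior can recover a multivariate regression surface at an adaptive rate and also be calibrated for all subgroup averages at once. Users of the BART method of \cite{bart} rely on both properties when they fit a forest, search it for interesting subgroups and report credible intervals for what they find.

Calibration is the subject of Bernstein-von Mises (BvM) theorems. Such a theorem says that the posterior, centered at an efficient estimator, reproduces the Gaussian sampling law of that estimator. In infinite dimensions this can fail even for conjugate priors \citep{freedman}. \cite{cn13,cn14} recovered it by viewing the unknown function through a large family of linear functionals. Adaptive priors bring a further obstacle. They choose their resolution to suit the truth, and this resolution may be too coarse for the functional. \cite{cr15} call this the {\sl curse of adaptivity}. For wavelet priors in the white noise model, it has been overcome by \cite{ray} with spike-and-slab priors and by \cite{ac} with heavy tails. In both cases the posterior factorizes over an orthonormal basis.

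For forests, adaptive contraction rates are well understood \citep{rvdp,rs}, but much less is known about the shape of the posterior. \cite{rockova} proved an adaptive BvM theorem for one smooth functional when there is a single covariate and the truth is self-similar with smoothness above $1/2$. With several covariates her result covers the unweighted average of the surface. She named a fully non-parametric theorem as the next goal. \cite{cr21} obtained one for a single univariate wavelet tree that is forced to contain its first few layers. \cite{yiu} and \cite{bly} obtain valid inference by correcting the posterior draws for a functional chosen in advance. \cite{petrillo} and \cite{mh} study the Gaussian process that BART approaches as the number of trees grows. We know of no published non-parametric BvM theorem for a sum-of-trees prior.

We work in the model of \cite{rockova},
\begin{equation}\label{model}
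Y_i=f_0(x_i)+\varepsilon_i,\qquad \varepsilon_i\stackrel{iid}{\sim}\mN(0,1),\qquad 1\le i\le n,
\end{equation}
with fixed predictors $x_i\in[0,1]^p$, and write $\P_0^n$ for the law of $Y=(Y_1,\dots,Y_n)'$. We keep the branching process prior on trees, take $T\ge n\log n$ of them, and give the leaves Cauchy heights of scale $1/T$. Our main result is Theorem \ref{thm:bvm}. For a regular design, it couples a posterior draw $f$ with independent standard normal variables $W_i$ so that
\begin{equation}\label{headline}
\max_{\text{rectangles }B}\ \Big|\sum_{x_i\in B}\big[f(x_i)-Y_i-W_i\big]\Big|\lesssim n^{1/3}(\log n)^{2p+3/2}
\end{equation}
with high probability. A BvM theorem needs only $o(\sqrt n)$ on the right. The bound holds for every $Y$ with bounded mean square, whether or not \eqref{model} is true. It covers the smooth functionals of \cite{rockova} and their multivariate analogues. Theorem \ref{thm:rate} shows that the same posterior adapts to the smoothness and structure of $f_0$. Theorem \ref{thm:lower} shows that no prior with this degree of adaptation can lower the exponent $1/3$ in \eqref{headline}. Together these results give a Bayesian form of the plug-in property of \cite{br}.

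The usual proof of a BvM theorem first localizes the posterior around $f_0$, and then bounds a bias term by a product of two approximation errors. In several dimensions this product is too large. We instead compare the marginal likelihood of a forest with that of a forest containing one more tree. The comparison shows that the residual cannot correlate strongly with any rectangle. It also shows that the posterior always contains many small leaves at random locations. The device is modeled on the Georgii-Nguyen-Zessin identity for point processes \citep{nz}. Other borrowed tools are credited where they are used.

\subsection{Notation}
Functions are identified with their vectors of values at the design points. We write $|g|$ for the Euclidean norm and $\|g\|_L^2=|g|^2/n$. Throughout,
$$\ell=\log n,\qquad J=\lceil\log_2n\rceil .$$
The order on symmetric matrices is $\preceq$. For $\Sigma\succeq0$ we put $\|g\|_\Sigma^2=g'(I+\Sigma)^{-1}g$. This is at most $|g|^2$ and decreases as $\Sigma$ increases.

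The dimension $p$ is fixed and $n$ is taken sufficiently large. Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, may depend on $p$, on the splitting probabilities and on the constants named in each statement. Neither they nor the threshold for $n$ depend on $T$, $Y$, $f_0$ or the particular design.

\section{Rudiments}\label{sec:rudi}

Trees see the predictors only through their ranks. Let $m_j\le n$ be the number of distinct values of the $j^{th}$ predictor, and let $r_{ij}\in\{1,\dots,m_j\}$ be the rank of $x_{ij}$ among them. A {\sl box} is a product $B=I_1\times\dots\times I_p$ of nonempty integer intervals $I_j\subset\{1,\dots,m_j\}$. It is an {\sl orthant} if $m_j\in I_j$ for every $j$. The set $\mB$ of boxes has at most $n^{2p}$ elements, of which $\prod_jm_j$ are orthants.

The vector $\one_B\in\{0,1\}^n$ marks the observations whose ranks lie in $B$. We put $n(B)=|\one_B|^2$ and $\vol(B)=\prod_j|I_j|/m_j$. Any rectangle in $[0,1]^p$ that meets the design selects the same observations as some box.

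\begin{definition}
Let $0<\kappa\le1$. The design is $\kappa$-regular, with constant $C_0$, if
$$n(B)\le C_0\big(n\vol(B)^\kappa+\ell\big)\qquad\text{for all }B\in\mB .$$
\end{definition}

Full grids are $1$-regular. By standard relative deviation bounds, so is a sample from a density bounded above and below, with probability tending to one. Moreover, {\sl every} design without ties in any coordinate is $(1/p)$-regular, since then $n(B)\le\min_j|I_j|\le n\vol(B)^{1/p}$.

For a weight function $a$, consider the linear functional
$$\Psi_a(f)=\frac1n\sum_{i=1}^na(x_i)f(x_i).$$
Its efficient estimator is $\Psi_a(Y)$. The errors $\sqrt n\,[\Psi_a(Y)-\Psi_a(f_0)]$ have the same joint law as $a'W/\sqrt n$, where $W\sim\mN_n(0,I)$.

\begin{definition}
For a bounded class $\mA$ of weight functions, let $\beta_\mA(Y)$ be the bounded Lipschitz distance, for the supremum norm over $\mA$, between the posterior law of
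$$\big(\sqrt n\,[\Psi_a(f)-\Psi_a(Y)]\big)_{a\in\mA}$$
and the law of $(a'W/\sqrt n)_{a\in\mA}$. The BvM property holds over $\mA$ if $\beta_\mA(Y)\to0$ in $\P_0^n$-probability.
\end{definition}

For a single $a$ this is the semi-parametric property, with limit $\mN(0,\|a\|_L^2)$. For the indicators of the rectangles $[0,x]$ it is a Donsker theorem for the posterior, and the limit is a Brownian sheet when the design is asymptotically uniform.

We use two classes. The first, $\mV$, is the convex hull of $\{\pm\one_B:B\in\mB\}$. Up to scaling, it contains the functions of bounded Hardy-Krause variation \citep[see][]{fgs}. The second is the mixed H\"older ball $\mM^\gamma$, for $0<\gamma\le1$. With $\Delta_{j,h}a(x)=a(x+he_j)-a(x)$, it consists of the functions bounded by one such that
$$|\Delta_{j_1,h_1}\cdots\Delta_{j_k,h_k}a(x)|\le|h_1\cdots h_k|^\gamma$$
for all distinct coordinates $j_1,\dots,j_k$, whenever the left side is defined. For $p=1$ this is the ordinary H\"older ball used by \cite{rockova}. In general, a multiple of $\mM^\gamma$ contains the unit ball of $C^s([0,1]^p)$ when $s>p\gamma$ (Section \ref{sec:cor}).

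\section{Tree and Forest Priors}

A forest is a function
$$f=\sum_{t=1}^T\sum_{k=1}^{K^t}\beta^t_k\,\one_{\Omega_k^t},$$
where the boxes $\Omega^t_1,\dots,\Omega^t_{K^t}$ are the leaves of a tree $\mT^t$. A priori the $T$ trees, together with their step heights, are independent and identically distributed.

\subsection{The Prior on Partitions}\label{sec:trees}
We use the branching process of \cite{cart,bart}, with cut points at the observed values. The root is the full box. A node consisting of one rank vector is a leaf. Any other node at depth $l$ is split with probability
$$p_l=\alpha_0(1+l)^{-\beta_0},\qquad 0<\alpha_0<1,\quad\beta_0>0 .$$
To split it, a coordinate with $|I_j|\ge2$ is drawn uniformly, and $I_j$ is cut at a uniformly chosen gap. Leaves without observations are allowed.

We need two facts. First, the number of leaves satisfies
\begin{equation}\label{size}
\E\,\e^{cK}\le C .
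\end{equation}
Indeed, $p_l\le1/4$ beyond a fixed depth. The leaf count of a binary Galton-Watson tree with splitting probability $1/4$ has generating function $2-\sqrt{4-3z}$, which is finite at $z=4/3$.

Second, every box $B$ is a leaf of a small tree $\mT_B$. This tree imposes the nontrivial constraints defining $B$ one after another, in a fixed order, and makes no other splits. It has at most $2p+1$ leaves. Each of its cuts along coordinate $j$ has probability at least $c/m_j$, and an orthant needs at most one cut per coordinate. Hence
\begin{equation}\label{treemass}
\pi(\mT_B)\ge c\,n^{-2p}\ \text{ for all boxes},\qquad \pi(\mT_B)\ge c\prod_{j}m_j^{-1}\ \text{ for orthants}.
\end{equation}

\subsection{The Prior on Step Heights}
\cite{bart} take Gaussian step heights with variance proportional to $1/T$, so that the prior law of $f(x)$ does not depend on $T$. We apply the same principle to the Cauchy distribution.

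\begin{definition}
The Cauchy BART prior has $T\ge n\log n$ trees drawn as in Section \ref{sec:trees}, and independent Cauchy step heights with location $0$ and scale $1/T$.
\end{definition}

Each $f(x)$ is then standard Cauchy. No upper bound on $T$ is imposed. Scaling heavy-tailed weights to obtain a stable limit goes back to \cite{neal} for neural networks. Heavy-tailed step heights have been proposed and implemented for forests by \cite{jacobs}.

The Cauchy law is a Gaussian scale mixture. We may take $\beta_k\mid\sigma_k\sim\mN(0,\sigma_k^2)$, with $\sigma_k=1/(T|\zeta_k|)$ and $\zeta_k$ standard normal. We call $\xi=(\mT,\sigma_1,\dots,\sigma_K)$ a {\sl marked tree}, write $Q$ for its prior law, and put
$$S(\xi)=\sum_{k=1}^K\sigma_k^2\,\one_{\Omega_k}\one_{\Omega_k}' .$$

\subsection{The Posterior as a Gaussian Mixture}
Given the marked trees, $f\sim\mN_n(0,\Sigma)$ with $\Sigma=\sum_{t\le T}S(\xi_t)$. The posterior density of $(\xi_1,\dots,\xi_T)$ with respect to $Q^T$ is therefore proportional to
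$$w(\Sigma)=\det(I+\Sigma)^{-1/2}\exp\big(-\tfrac12\|Y\|_\Sigma^2\big).$$
Write $A=(I+\Sigma)^{-1}$. Given $Y$ and the marked trees, $f\sim\mN_n(Y-AY,\,I-A)$.

Draw the marked trees from their posterior, draw $G_1,G_2\sim\mN_n(0,I)$ independently, and set
\begin{equation}\label{coupling}
f=Y-AY+(I-A)^{1/2}G_1,\qquad W=(I-A)^{1/2}G_1+A^{1/2}G_2 .
\end{equation}
Then $f$ is a posterior draw, $W\sim\mN_n(0,I)$ whatever the value of $Y$, and
\begin{equation}\label{error}
a'(f-Y-W)=-a'AY-a'A^{1/2}G_2 .
\end{equation}
The first term is a bias. The second is the fluctuation that the posterior fails to reproduce, and it has conditional variance $\|a\|_\Sigma^2$.

With flat priors on the step heights, $A$ would project onto the orthogonal complement of the span of the leaves. Then $a'Af_0/\sqrt n$ would be the quantity in the no-bias condition of \cite{rockova}. The Cauchy-Schwarz inequality bounds $|a'Af_0|$ by $\|a\|_\Sigma\|f_0\|_\Sigma$, whose second factor typically grows like a power of $n$. We will replace this factor by $\sqrt{\log n}$. We do so by controlling
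\begin{equation}\label{UB}
U_B=\frac{(\one_B'AY)^2}{1+\|\one_B\|_\Sigma^2}.
\end{equation}

\section{A Simple Scenario: Gaussian Leaves and Random $T$}

Half of the argument can already be seen with Gaussian step heights and a geometric prior on $T$. If $U_B$ were large, adding the tree $\mT_B$ would multiply the marginal likelihood by about $\e^{U_B/2}$. The prior would charge only a power of $n$ for this. Such forests must therefore have little posterior mass.

\begin{theorem}\label{thm:simple}
Let $T$ have a prior with $\pi(T+1)\ge c_0\,\pi(T)$ for all $T\ge1$ and some $c_0>0$. Draw the trees as in Section \ref{sec:trees}. Let the step heights be independent $\mN(0,1)$, or independent $\mN(0,K^t)$ in the $t^{th}$ tree. Then for each $D>0$, every design and every $Y\in\R^n$,
$$\Pi\Big(|\one_B'(f-Y)|\le C\sqrt{n(B)\,\ell}\ \text{ for all }B\in\mB\ \Big|\ Y\Big)\ge1-n^{-D}.$$
\end{theorem}
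\begin{proof} See Section \ref{sec:simple}. \end{proof}

All functionals $\Psi_a$ with $a\in\mV$ are thus recovered at the rate $\sqrt{\ell/n}$, in any dimension and however slowly the surface itself is learned. This is not yet a BvM theorem. By \eqref{error} and \eqref{UB}, we also need $\|\one_B\|_\Sigma$ to be small, which means that the forest must resolve every box. The truth need not force it to do so. Self-similarity is an assumption on $f_0$ designed to supply this resolution. With Cauchy leaves, the prior supplies it.

\section{Removing the Curse of Adaptivity}

A Cauchy forest has about $1/\tau$ leaves of scale $\tau$, for each $\tau$ between $1/T$ and $1$. The large leaves are few, and they can be placed where the data call for them. The small leaves are numerous, and we show that no data set can remove them. Put
$$r_n=n^{1/(2+\kappa)}\,\ell^{2p+1},\qquad \delta_n=r_n/\sqrt n .$$
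Up to logarithms, $\delta_n$ equals $n^{-1/6}$ for $\kappa=1$, and $n^{-1/(4p+2)}$ for $\kappa=1/p$.

\subsection{A BvM Theorem for Every Data Vector}

\begin{theorem}\label{thm:bvm}
Assume a $\kappa$-regular design and the Cauchy BART prior. Fix $M,D\ge1$. For every $Y\in\R^n$ with $\|Y\|_L\le M$, the posterior draw $f$ and the standard Gaussian vector $W$ in \eqref{coupling} satisfy
\begin{equation}\label{main}
|\one_B'(f-Y-W)|\le C\sqrt\ell\,\min\big\{\sqrt{n(B)},\,r_n\big\}\qquad\text{for all }B\in\mB,
\end{equation}
with probability at least $1-n^{-D}$. The posterior mean $\bar f$ satisfies
\begin{equation}\label{mean}
|\one_B'(\bar f-Y)|\le C\sqrt\ell\,\min\big\{\sqrt{n(B)},\,r_n\big\}\qquad\text{for all }B\in\mB .
\end{equation}
\end{theorem}
\begin{proof} See Section \ref{sec:bvm}. \end{proof}

For $\kappa=1$, \eqref{mean} places the cumulative sums of $\bar f/n$ within $n^{-2/3}$ of those of $Y/n$, up to logarithms. This is the rate that \cite{kw} found for the distance between an empirical distribution function and its least concave majorant. Here it holds in every dimension and without a shape constraint.

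\begin{remark}\label{rem:hs}
Theorem \ref{thm:bvm} and the two corollaries below also hold with the horseshoe step heights of \cite{jacobs}, under their scaling, when $n\ell\le T\le\exp(n^{1/4})$. This is verified in Section \ref{sec:scales}.
\end{remark}

\begin{remark}
A centered Gaussian process prior, such as the many-tree limit of ordinary BART, cannot satisfy \eqref{mean} and have a consistent posterior mean. For such a prior $\bar f-Y=-AY$ with $A$ fixed. If the design points are distinct, applying \eqref{mean} to single points and to all $\|Y\|_L\le1$ gives $|Ae_i|^2\lesssim\ell/n$. When $f_0=0$ this gives $\E|\bar f-Y|^2=\tr A^2\lesssim\ell$, so $\bar f$ reproduces the noise.
\end{remark}

\subsection{Smooth Functionals and Simultaneous Bands}

\begin{corollary}\label{cor:bvm}
In the setting of Theorem \ref{thm:bvm}, for $1/2<\gamma\le1$,
$$\sup_{\|Y\|_L\le M}\beta_\mV(Y)\lesssim\sqrt\ell\,\delta_n,\qquad \sup_{\|Y\|_L\le M}\beta_{\mM^\gamma}(Y)\lesssim\sqrt\ell\,\delta_n^{\gamma-1/2}.$$
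Under \eqref{model}, the BvM property therefore holds over $\mV$, over $\mM^\gamma$, and over the unit ball of $C^s([0,1]^p)$ for each $s>p/2$. It holds uniformly over all $f_0$ with $\|f_0\|_L\le M$.
\end{corollary}
\begin{proof} See Section \ref{sec:cor}. \end{proof}

For $p=1$ the range $\gamma>1/2$ is that of \cite{rockova}, but the smoothness and self-similarity of $f_0$ are no longer needed. For $p>1$ she identified $p/2$ as the smoothness that the no-bias condition would demand of $a$. A single tree cannot exploit smoothness above one, which confined her theorem to constant $a$. Corollary \ref{cor:bvm} covers the whole range above $p/2$.

The polynomial error in Theorem \ref{thm:bvm} also allows each subgroup to be treated on its own scale. Let $g_B=\one_B'g/n(B)$ denote the average of $g$ over $B$. Fix a nonempty family $\mB_n$ of boxes with $n(B)\ge r_n^2\ell^3$. For $0<\eta<1$, let $q_n$ be the posterior $(1-\eta)$-quantile of
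$$\max_{B\in\mB_n}\sqrt{n(B)}\,|f_B-\bar f_B| .$$

\begin{corollary}\label{cor:band}
Assume \eqref{model}, a $\kappa$-regular design and the Cauchy BART prior. Uniformly over $\|f_0\|_L\le M$,
$$\P_0^n\Big(|(f_0)_B-\bar f_B|\le q_n/\sqrt{n(B)}\ \text{ for all }B\in\mB_n\Big)\longrightarrow1-\eta .$$
\end{corollary}
\begin{proof} See Section \ref{sec:cor}. \end{proof}

For a $1$-regular design, $\mB_n$ may contain all subgroups with at least $n^{2/3}\ell^{4p+5}$ observations. Since the band is simultaneous, it remains valid for subgroups selected from $\mB_n$ after looking at the fit.

\subsection{Adaptive Contraction}

A flat prior on $\R^n$ would satisfy \eqref{main} trivially, but it would do no smoothing. The Cauchy forest satisfies \eqref{main} while competing with every sparse combination of boxes. Let $\mG_K$ be the set of functions $\sum_{k\le K}b_k\one_{B_k}$ with $\sum_k|b_k|\le n^2$, and define
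$$\epsilon_n^2(f_0)=\ell\,\min_{K\le n}\ \min_{g\in\mG_K}\Big\{\|g-f_0\|_L^2+\frac{K\ell}n\Big\}+n^{-2/3}\ell^{2p+3}.$$

\begin{theorem}\label{thm:rate}
Assume \eqref{model} and the Cauchy BART prior. For any $M_n\to\infty$,
$$\Pi\big(\|f-f_0\|_L>M_n\,\epsilon_n(f_0)\mid Y\big)\to0$$
in $\P_0^n$-probability, uniformly over all designs and all $f_0$.
\end{theorem}
\begin{proof} See Section \ref{sec:rate}. \end{proof}

Suppose that $f_0$ is $\alpha$-H\"older, with $0<\alpha\le1$, and depends on $q$ of the $p$ coordinates. A histogram with $\lfloor n^{1/(2\alpha+q)}\rfloor^q$ cells gives
$$\epsilon_n(f_0)\lesssim n^{-\alpha/(2\alpha+q)}\,\ell+n^{-1/3}\ell^{p+3/2}.$$
Since $\alpha/(2\alpha+q)\le1/3$, this is the minimax rate up to logarithms. The prior uses no knowledge of $\alpha$ or of the relevant coordinates. A sum of finitely many such functions is recovered at the rate of its hardest component. When $\alpha<q/2$ the rate is slower than $n^{-1/4}$, and Corollaries \ref{cor:bvm} and \ref{cor:band} hold nonetheless.

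\subsection{Optimality}

Fast contraction limits the accuracy of any Gaussian approximation. The following bound applies to every prior.

\begin{theorem}\label{thm:lower}
Assume \eqref{model}, with no ties in the first coordinate. Let $f$ and $W$ be random vectors defined jointly with $Y$, where $W\sim\mN_n(0,I)$ is independent of $Y$. Let $3/\sqrt n\le\epsilon\le1/3$. If each of the events
$$\big\{\|f-f_0\|_L\le\epsilon\big\}\qquad\text{and}\qquad\Big\{\max_{B\in\mB}|\one_B'(f-Y-W)|\le\Delta\Big\}$$
has probability at least $3/4$, then $\Delta\ge1/(7\epsilon)$.
\end{theorem}
\begin{proof} See Section \ref{sec:lower}. \end{proof}

A posterior that is near-minimax for Lipschitz functions of one variable has $\epsilon=n^{-1/3}$ at $f_0=0$, up to logarithms. It therefore admits no coupling with error below $n^{1/3}$, again up to logarithms. For $1$-regular designs without ties, the Cauchy forest attains both orders. In particular, the exponent of $r_n$ in Theorem \ref{thm:bvm} and the exponent of the last term of $\epsilon_n(f_0)$ are both sharp for these designs.

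\section{Discussion}

We have shown that a sum-of-trees posterior can be rate-adaptive and satisfy a non-parametric BvM theorem in every fixed dimension. No self-similarity, undersmoothing or correction of the draws is needed, and the Gaussian approximation is as accurate as the contraction rates allow.

The result has limits. It concerns heavy-tailed leaves and a large number of trees, and says nothing about the default of $200$ trees with Gaussian leaves. The condition $T\ge n\log n$ ensures that most trees remain unused whatever the data. We have not determined how far it can be lowered for regular truths. The noise variance is known, the functionals are averages over the design points, and the powers of $\log n$ have not been optimized. Finally, all statements are about the exact posterior and not about a particular sampler.

\section{Appendix}

\subsection{Adding a Tree}
Let $\Sigma,S\succeq0$ and $A=(I+\Sigma)^{-1}$. Then
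\begin{equation}\label{ratio}
\exp\big\{-\tfrac12\tr(AS)\big\}\le\frac{w(\Sigma+S)}{w(\Sigma)}\le\exp\big\{\tfrac12|Y|^2\min(1,\tr S)\big\}.
\end{equation}
The lower bound follows from $\|Y\|_{\Sigma+S}\le\|Y\|_\Sigma$ and $\det(I+A^{1/2}SA^{1/2})\le\e^{\tr(AS)}$. The upper bound follows from $I+\Sigma\preceq I+\Sigma+S\preceq(1+\tr S)(I+\Sigma)$.

For a single leaf, the Sherman-Morrison formula gives
\begin{equation}\label{rankone}
\frac{w(\Sigma+\sigma^2\one_B\one_B')}{w(\Sigma)}=\big(1+\sigma^2\|\one_B\|_\Sigma^2\big)^{-1/2}\exp\Big\{\frac{\sigma^2(\one_B'AY)^2}{2(1+\sigma^2\|\one_B\|_\Sigma^2)}\Big\}.
\end{equation}
For $\sigma\ge1$ this is at least $(1+\sigma^2n)^{-1/2}\e^{U_B/2}$.

\subsection{Proof of Theorem \ref{thm:simple}}\label{sec:simple}
Here the scales are determined by the trees, and $1\le\sigma_k^2\le K$. Let $Z_T$ be the prior mean of $w(\Sigma)$ given $T$, and let $Z=\sum_T\pi(T)Z_T$.

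Add the leaves of $\mT_B$ one at a time, starting with $B$. By \eqref{rankone}, this multiplies $w(\Sigma)$ by at least $c\,n^{-p-1/2}\e^{U_B/2}$. In $Z_{T+1}$, keep only the forests whose last tree is $\mT_B$. By \eqref{treemass},
$$Z/c_0\ \ge\ \sum_T\pi(T)Z_{T+1}\ \ge\ c\,n^{-3p-1/2}\,Z\ \E[\e^{U_B/2}\mid Y].$$
Markov's inequality and a union bound over $\mB$ give $\max_BU_B\le C\ell$ with posterior probability at least $1-n^{-D}/2$. On this event $|\one_B'AY|\le C\sqrt{n(B)\ell}$, because $1+\|\one_B\|^2_\Sigma\le2n(B)$ unless $\one_B=0$.

By \eqref{coupling}, the remaining part of $\one_B'(f-Y)$ is conditionally a centered Gaussian variable with variance at most $n(B)$. A second union bound completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:bvm}}\label{sec:bvm}
Fix $Y$ with $|Y|^2\le M^2n$.

\subsubsection{Three Properties of the Scales}\label{sec:scales}
Call a marked tree {\sl idle} if all its scales are at most $1/n$. The leaves of one tree are disjoint, so those with scale at most $1/n$ contribute at most $1/n$ in total to $\tr S(\xi)$.

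For $\tau\ge n^{-1/2}$, let $E(B,\tau)$ be the set of marked trees with structure $\mT_B$ in which $B$ has scale in $[\tau,2\tau]$ and all other scales are at most $1/n$. For fixed $\tau$, these sets are disjoint for distinct $B$. The proof uses only the following properties of the law of the scales:
\begin{align}
&Q(\xi\text{ is not idle})=o(1),\label{Q1}\\
&\E_Q\exp\{-\tfrac12\tr S(\xi)\}\ge\e^{-Cn/T},\label{Q2}\\
&Q(E(B,\tau))\ge c\,\pi(\mT_B)/(T\tau).\label{Q3}
\end{align}

For Cauchy leaves, $\P(\sigma_k>x)\le1/(Tx)$. The probability in \eqref{Q1} is thus at most $n\E K/T\lesssim1/\ell$. Next, $\P(\tau\le\sigma_k\le2\tau)\ge c/(T\tau)$ when $T\tau\ge1$, and $\mT_B$ has at most $2p$ other leaves. This gives \eqref{Q3}. Finally, $\E\,\e^{-u^2\sigma_k^2/2}=\e^{-|u|/T}$, since both sides are the characteristic function of $\beta_k$. Given the tree, the expectation in \eqref{Q2} therefore equals $\exp\{-\sum_k\sqrt{n(\Omega_k)}/T\}\ge\e^{-n/T}$.

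For Remark \ref{rem:hs}, the scales are $\sigma_k=b\,|X_0X_k|/T$, where $b>0$ is fixed and $X_0,\dots,X_K$ are independent standard Cauchy variables. Property \eqref{Q1} holds because $T/n\to\infty$. Property \eqref{Q3} follows by restricting to $b|X_0|\in[1/2,1]$, and to $|X_k|\le1$ for the leaves other than $B$. For \eqref{Q2}, the tail bound $\P(|X_0X_1|>x)\lesssim\log(\e x)/x$ for $x\ge1$ gives
$$1-\E\,\e^{-\tr S/2}\le\E K\cdot\E\min(1,\sqrt n\,\sigma_1)\lesssim\sqrt n\,(\log T)^2/T\le n/T .$$

\subsubsection{One More Tree Barely Raises the Evidence}
For $\Sigma\succeq0$, put
$$Z_m(\Sigma)=\E_{Q^m}\,w\big(\Sigma+S(\xi_1)+\dots+S(\xi_m)\big).$$
Let $P_{m,\Sigma}$ be the law of $(\xi_1,\dots,\xi_m)$ whose $Q^m$-density is this integrand divided by $Z_m(\Sigma)$. The law $Q$ does not change with $m$. The posterior is $P_{T,0}$.

\begin{lemma}\label{lem:res}
Let $T/2\le m\le T+1$ and $\Sigma\succeq0$. For every measurable set $E$ of marked trees,
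$$P_{m,\Sigma}(\xi_m\in E)\le Cn/T+2Q(E).$$
Moreover, $Z_m(\Sigma)\le C\,Z_{m-1}(\Sigma)$. The constants do not depend on $\Sigma$.
\end{lemma}
\begin{proof}
By \eqref{ratio}, the integrand is at most $w(\Sigma)\e^{M^2n/2}$. By \eqref{ratio} and \eqref{Q2}, $Z_m(\Sigma)\ge w(\Sigma)\e^{-Cn}$. Hence $P_{m,\Sigma}\le\e^{Cn}Q^m$.

Let $N$ be the number of trees in $E$. Exchangeability and Jensen's inequality give
$$m\,P_{m,\Sigma}(\xi_m\in E)=\E_{P_{m,\Sigma}}N\le Cn+\log\E_{Q^m}\e^N\le Cn+2m\,Q(E).$$
This is the first claim. Together with \eqref{Q1} and $n/T\le1/\ell$, it shows that $\xi_m$ is idle with $P_{m,\Sigma}$-probability at least $1/2$. By \eqref{ratio}, an idle tree multiplies $w$ by at most $\e^{M^2/2}$. Therefore $Z_m(\Sigma)/2\le\e^{M^2/2}Z_{m-1}(\Sigma)$.
\end{proof}

\subsubsection{The Bias}
\begin{lemma}\label{lem:bias}
For every box $B$, we have $\E[\e^{U_B/2}\mid Y]\le Cn^{2p+3/2}$.
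\end{lemma}
\begin{proof}
Let $E=E(B,1)$ and $\xi\in E$. Apply \eqref{rankone} to the leaf $B$, and then the lower bound in \eqref{ratio} to the other leaves. This gives $w(\Sigma+S(\xi))\ge c\,n^{-1/2}\e^{U_B/2}w(\Sigma)$. Integrating over the first $T$ trees and over $\xi_{T+1}\in E$ yields
$$Z_{T+1}(0)\,P_{T+1,0}(\xi_{T+1}\in E)\ge c\,n^{-1/2}\,Q(E)\,Z_T(0)\ \E[\e^{U_B/2}\mid Y].$$
By Lemma \ref{lem:res}, the left side is at most $CZ_T(0)\{n/T+Q(E)\}$. By \eqref{Q3} and \eqref{treemass}, $Q(E)\ge c\,n^{-2p}/T$. The claim follows.
\end{proof}

\subsubsection{The Resolution}
Define
$$H(\Sigma)=\max_{B\in\mB}\|\one_B\|_\Sigma^2,\qquad\Gamma=\E\,\one_O\one_O',$$
where $O$ is a uniformly chosen orthant. We first bound $H$ at multiples of $\Gamma$, using a sparse grid decomposition \citep{bg}. This is the only place where regularity of the design is needed.

\begin{lemma}\label{lem:grid}
For $0<\lambda\le1$, we have $H(\lambda\Gamma)\le C\ell^{2p}(n\lambda^{-\kappa})^{1/(1+\kappa)}$.
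\end{lemma}
\begin{proof}
Put $u_{ij}=r_{ij}/m_j$. For $z\in[0,1)^p$, let $O_z$ be the orthant of rank vectors $r$ with $r_j/m_j>z_j$ for all $j$. Then $\Gamma=\int\one_{O_z}\one_{O_z}'\,\d z$. If $g=\int h(z)\one_{O_z}\,\d z$, the Cauchy-Schwarz inequality gives $(g'v)^2\le(\int h^2)\,v'\Gamma v$ for every $v$. Taking $v=(I+\lambda\Gamma)^{-1}g$ shows that
\begin{equation}\label{rkhs}
\|g\|_{\lambda\Gamma}^2\le\lambda^{-1}\int h^2 .
\end{equation}

Every $\one_B$ is a signed sum of at most $2^p$ orthant indicators. It is therefore enough to treat $O_t$, with each $t_j$ a multiple of $1/m_j$. For $0\le k\le J$, define on $[0,1]$
$$\psi_{jk}(u)=\min\{1,2^k(u-t_j)_+\},\qquad\phi_{jk}=\psi_{jk}-\psi_{j,k-1},\qquad\psi_{j,-1}=0 .$$
Then $0\le\phi_{jk}\le1$, the function $\phi_{jk}$ vanishes outside $(t_j,t_j+2^{1-k}]$, and its derivative has squared $L^2$ norm at most $2^k$. Since $2^J\ge m_j$, the value $\psi_{jJ}(u_{ij})$ is the indicator of $u_{ij}>t_j$. Hence
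$$\one_{O_t}=\sum_{k\in\{0,\dots,J\}^p}\phi_k,\qquad\phi_k(i)=\prod_j\phi_{jk_j}(u_{ij}).$$

Write $|k|=\sum_jk_j$. Applying \eqref{rkhs}, with $h$ the product of the derivatives of the $\phi_{jk_j}$, gives $\|\phi_k\|^2_{\lambda\Gamma}\le2^{|k|}/\lambda$. Also, $\phi_k$ is either zero or supported by a box of volume at most $2^{p-|k|}$. Regularity then gives $|\phi_k|^2\le C(n2^{-\kappa|k|}+\ell)$.

Now use $\min(x,y)\le x^{\kappa/(1+\kappa)}y^{1/(1+\kappa)}$ and $\ell\le\sqrt n\le(n\lambda^{-\kappa})^{1/(1+\kappa)}$. The two bounds combine to
$$\|\phi_k\|_{\lambda\Gamma}^2\le C(n\lambda^{-\kappa})^{1/(1+\kappa)}.$$
The triangle inequality over the $(J+1)^p$ terms finishes the proof.
\end{proof}

The next lemma is the main step. A leaf that the forest already resolves well is cheap to add. Small leaves therefore make room for larger ones, which improve the resolution further. The use of matrix concentration follows the analysis of random features by \cite{bach}, and the repeated refinement resembles that of \cite{cohen}. The difference here is that the features come from a posterior and not from independent sampling.

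We use the matrix Chernoff bound \citep[Theorem 1.1]{tropp} in the following form. If $X_k$ are independent $n\times n$ matrices with $0\preceq X_k\preceq RI$ and $\sum_k\E X_k=I$, then
\begin{equation}\label{chernoff}
\P\Big(\sum_kX_k\succeq I/2\Big)\ge1-n\,\e^{-1/(8R)} .
\end{equation}

\begin{lemma}\label{lem:resol}
We have $\Pi\big(H(\Sigma)>r_n^2\mid Y\big)\le\e^{-c\ell^2}$.
\end{lemma}
\begin{proof}
{\sl Step 1: revealing the trees one at a time.} Put $\Sigma_t=\sum_{s\le t}S(\xi_s)$. Under the posterior, the conditional law of $\xi_t$ given $\xi_1,\dots,\xi_{t-1}$ has $Q$-density
$$\frac{Z_{T-t}(\Sigma_{t-1}+S(\xi))}{Z_{T-t+1}(\Sigma_{t-1})}.$$
Let $t\le T/2$. By Lemma \ref{lem:res}, the denominator is at most $CZ_{T-t}(\Sigma_{t-1})$. In the numerator, apply the lower bound in \eqref{ratio} inside the expectation. The later trees can only decrease the matrix $A$ in that bound, so we may replace $A$ by $(I+\Sigma_{t-1})^{-1}$. The density is therefore at least
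\begin{equation}\label{minor}
c\,\exp\Big\{-\frac12\sum_k\sigma_k^2\,\|\one_{\Omega_k}\|^2_{\Sigma_{t-1}}\Big\}.
\end{equation}

{\sl Step 2: extracting independent orthants.} Form $J$ consecutive blocks of $m=\lfloor T/(2J)\rfloor$ trees, starting with the first tree. Fix a block and a number $h$ with $r_n^2<h\le n$. Condition on the trees before the block, and suppose that their covariance satisfies $H\le h$. Since $H$ is decreasing, this bound persists throughout the block.

Put $\tau=h^{-1/2}$. On each set $E(O,\tau)$, the sum in \eqref{minor} is at most $4\tau^2h+1/n\le5$. Let $\nu$ be the law obtained by choosing an orthant $O$ uniformly and then drawing from $Q(\,\cdot\mid E(O,\tau))$. By \eqref{Q3} and \eqref{treemass}, the conditional law of each tree of the block, given its predecessors, is at least
$$\frac{c_1}{T\tau}\,\nu$$
for a constant $c_1\in(0,1]$.

We may therefore generate the block by the splitting construction of \cite{nummelin}. Draw in advance independent Bernoulli variables $b_t$ with mean $c_1/(T\tau)$, and independent samples from $\nu$ with orthants $O_t$. If $b_t=1$, let $\xi_t$ be the sample from $\nu$. Otherwise draw $\xi_t$ from the normalized remainder of its conditional law. This reproduces the posterior law of the block. Moreover,
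$$S(\xi_t)\succeq X_t:=b_t\,\tau^2\,\one_{O_t}\one_{O_t}',$$
where the $X_t$ are independent and
$$\sum_t\E X_t=\lambda\Gamma,\qquad\lambda=c_1m\tau/T\asymp h^{-1/2}/\ell,\qquad\lambda\le1 .$$

{\sl Step 3: one block halves $h$.} Put $F=(I+\lambda\Gamma)^{-1/2}$ and $R=H(\lambda\Gamma)/h$. Then $FX_tF\preceq RI$. By Lemma \ref{lem:grid},
$$R\le C\ell^{2p+1/2}\big(n\,h^{-(2+\kappa)/2}\big)^{1/(1+\kappa)}\le C\ell^{2p+1/2}\,\ell^{-3(2p+1)/2}\le C\ell^{-2}.$$
Here we used $h>r_n^2$ and $(2+\kappa)/(1+\kappa)\ge3/2$.

Apply \eqref{chernoff} to the matrices $FX_tF$, together with $k=\lceil1/R\rceil$ copies of the constant matrix $F^2/k$. Their expectations sum to $I$. With conditional probability at least $1-n\e^{-c\ell^2}$, we obtain
$$I+\sum_tX_t\succeq\tfrac12(I+\lambda\Gamma).$$
On this event, the covariance at the end of the block satisfies
$$H\le2H(\lambda\Gamma)=2Rh\le h/2 .$$

{\sl Step 4: iteration.} Initially $H(0)=n$. Apply Steps 2 and 3 to successive blocks with $h=n,\,n/2,\,n/4,\dots$, for as long as $h>r_n^2$. At most $J$ blocks are needed, and the remaining trees can only decrease $H$. The total failure probability is at most $Jn\e^{-c\ell^2}$, which has the stated form.
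\end{proof}

\subsubsection{Conclusion}
By Lemma \ref{lem:bias}, Markov's inequality and a union bound, $\max_BU_B\le C\ell$ with probability at least $1-n^{-D}/3$. By the Gaussian tail bound, with the same probability,
$$|\one_B'A^{1/2}G_2|\le C\sqrt\ell\,\|\one_B\|_\Sigma\qquad\text{for all }B .$$
By Lemma \ref{lem:resol}, again with the same probability,
$$1+\|\one_B\|_\Sigma^2\le2\min\{n(B),r_n^2\}\qquad\text{whenever }n(B)\ge1 .$$
Inserting these three bounds into \eqref{error} and \eqref{UB} proves \eqref{main}. Boxes with $n(B)=0$ are trivial.

For \eqref{mean}, note that $\bar f-Y=-\E[AY\mid Y]$. The bound just obtained for $|\one_B'AY|$ fails with probability at most $1/n$, and $|\one_B'AY|\le Mn$ always. Taking expectations gives the claim. \qed

\subsection{Proofs of Corollaries \ref{cor:bvm} and \ref{cor:band}}\label{sec:cor}

\subsubsection{Corollary \ref{cor:bvm}}
Put $v=(f-Y-W)/\sqrt n$, and work on the event \eqref{main} with $D=1$. It suffices to bound $|a'v|$ there, since the complement contributes at most $2/n$ to the bounded Lipschitz distance. For $a\in\mV$, convexity gives $|a'v|\le C\sqrt\ell\,\delta_n$.

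Now let $a\in\mM^\gamma$. Partition $[0,1]$ into $2^k$ dyadic intervals. Let $E_{jk}$ be the operator that replaces the $j^{th}$ argument of a function by the left endpoint of its interval, and put $E_{j,-1}=0$. For $k\in\{0,1,\dots\}^p$, define
$$a_k=\prod_j(E_{jk_j}-E_{j,k_j-1})\,a .$$
Each value of $a_k$ is a mixed difference of $a$, with steps at most $2^{-k_j}$ in the coordinates where $k_j\ge1$. Hence $|a_k(x)|\le2^{-\gamma|k|}$, and $a=\sum_ka_k$ by continuity.

The function $a_k$ is constant on each cell of a partition into $2^{|k|}$ rectangles. By the Cauchy-Schwarz inequality, the sum of $\sqrt{n(B)}$ over these cells is at most $2^{|k|/2}\sqrt n$. With $b=\gamma-1/2$, \eqref{main} gives
$$|a'v|\le C\sqrt\ell\sum_k2^{-\gamma|k|}\min\big\{2^{|k|/2},\,2^{|k|}\delta_n\big\}\le C\sqrt\ell\,\delta_n^{\,b}\sum_k2^{-b|k|/2}\lesssim\sqrt\ell\,\delta_n^{\,b}.$$
Under \eqref{model}, $\|Y\|_L\le\|f_0\|_L+2$ with probability tending to one. This gives the BvM property, uniformly in $f_0$.

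Finally, let $a$ lie in the unit ball of $C^s$ with $s>p/2$. Choose $\gamma\in(1/2,1]$ with $p\gamma<s$. Extend $a$ to $\R^p$ and take its Littlewood-Paley decomposition $a=\sum_{l\ge0}a^{(l)}$. The derivatives of $a^{(l)}$ of order $k$ are $O(2^{l(k-s)})$. A mixed difference of $a$ is therefore bounded by a constant times
$$\sum_l2^{-ls}\prod_j\min(1,2^l|h_j|)\le\sum_l2^{-l(s-p\gamma)}\prod_j|h_j|^\gamma .$$
So $a$ lies in a fixed multiple of $\mM^\gamma$. \qed

\subsubsection{Corollary \ref{cor:band}}
Define the seminorm $N(g)=\max_{B\in\mB_n}|\one_B'g|/\sqrt{n(B)}$, and let $F$ be the distribution function of $N(W)$. It is strictly increasing on $[0,\infty)$.

For a centered Gaussian vector $(X_j)$ with unit variances, \cite{cck} show that $\max_j|X_j|$ falls in any interval of length $2t$ with probability at most $4t(1+\E\max_j|X_j|)$. Since $\E N(W)\lesssim\sqrt\ell$, the function $F$ is Lipschitz with constant $C\sqrt\ell$.

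Work on the event $\|Y\|_L\le M+2$, whose probability tends to one. Since $n(B)\ge r_n^2\ell^3$, Theorem \ref{thm:bvm} gives $N(\bar f-Y)\le C/\ell$. It also gives $N(f-\bar f-W)\le C/\ell$ with conditional probability at least $1-1/n$. The posterior distribution function of $N(f-\bar f)$ is thus uniformly within $C\ell^{-1/2}$ of $F$. It follows that
$$|F(q_n)-(1-\eta)|\le C\ell^{-1/2},\qquad\big|F(N(\bar f-f_0))-F(N(\varepsilon))\big|\le C\ell^{-1/2}.$$
The band covers exactly when $F(N(\bar f-f_0))\le F(q_n)$. Since $F(N(\varepsilon))$ is uniform on $[0,1]$, the result follows. \qed

\subsection{Proof of Theorem \ref{thm:rate}}\label{sec:rate}
The proof follows the prior mass and sieve scheme of \cite{ggv}. Let $g=\sum_{k\le K}b_k\one_{B_k}$ attain the minimum in $\epsilon_n(f_0)$. After merging terms, we may assume that the $B_k$ are distinct. Put $\tau=n^{-1/3}$ and
$$D_n=n\epsilon_n^2(f_0)/\ell=|g-f_0|^2+K\ell+n^{1/3}\ell^{2p+2}.$$

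\subsubsection{A Subspace Close to All Boxes}
Every box is a disjoint union of at most $(2J)^p$ products of dyadic integer intervals. These dyadic boxes come in $(J+1)^p$ shapes, and those of one shape partition the observations.

Let $V$ be spanned by the indicators of the dyadic boxes that contain more than $n^{2/3}/\{\ell(2J)^p\}$ observations. Let $P$ be the orthogonal projection onto $V$. Counting these boxes shape by shape bounds the dimension of $V$. Dropping the light pieces of $B$ bounds the distance from $\one_B$ to $V$. We obtain
\begin{equation}\label{lowrank}
\dim V\le Cn^{1/3}\ell^{2p+1},\qquad|e_B|^2\le1/\ell\quad\text{for }e_B:=\tau(I-P)\one_B .
\end{equation}

\subsubsection{The Evidence}
Let $p_f$ be the $\mN_n(f,I)$ density, $p_0=p_{f_0}$ and $\bar p=\int p_f\,\d\Pi(f)$. Let $E_0$ be the set of marked trees whose scales are all at most $\tau$. Then $Q(E_0)\ge1-C/(T\tau)$.

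Let $\mathcal E$ be the event that exactly one tree lies in each $E(B_k,n^2)$ and all the others lie in $E_0$. These $K+1$ sets are disjoint, and $K\le T/2$. By \eqref{Q3},
$$\Pi(\mathcal E)\ge(T/2)^K\Big(\frac{c\,n^{-2p-2}}T\Big)^K\Big(1-\frac C{T\tau}\Big)^T\ge\e^{-CD_n}.$$
Since $\bar p$ is at least $\Pi(\mathcal E)$ times the marginal density given $\mathcal E$, Jensen's inequality and the formula for the Gaussian Kullback-Leibler divergence give
\begin{equation}\label{kl}
\KL(p_0,\bar p)\le-\log\Pi(\mathcal E)+\tfrac12\,\E\big[\|f_0\|_\Sigma^2+\log\det(I+\Sigma)\mid\mathcal E\big].
\end{equation}

On $\mathcal E$, write $\Sigma=\Sigma^{(1)}+\Sigma^{(2)}$, where $\Sigma^{(1)}$ comes from the $K$ leaves $B_k$ with scales $\sigma_k\in[n^2,2n^2]$. As in \eqref{rkhs}, $\|g\|_\Sigma^2\le\sum_kb_k^2/\sigma_k^2\le1$. Hence $\|f_0\|^2_\Sigma\le2|g-f_0|^2+2$. The function $\log\det(I+\cdot)$ is subadditive on positive semi-definite matrices, and $\log\det(I+\Sigma^{(1)})\le CK\ell$.

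Let $s$ be the sum of the squared scales of all the other leaves. Since $\E[\sigma^2;\sigma\le\tau]\le2\tau/T$ for each leaf, we have $\E[s\mid\mathcal E]\le C\tau+2pK/n^2\lesssim\tau$. Fischer's determinant inequality for the decomposition $V\oplus V^\perp$, together with \eqref{lowrank}, gives
$$\log\det(I+\Sigma^{(2)})\le\dim V\cdot\log(1+ns)+s/\tau^2 .$$
The right side has conditional mean at most $CD_n$. So \eqref{kl} yields $\KL(p_0,\bar p)\le CD_n$.

The negative part of $\log(p_0/\bar p)$ has $\P_0^n$-mean at most one. With $x=M_nD_n$, Markov's inequality therefore gives
\begin{equation}\label{evidence}
\P_0^n\big(\bar p/p_0\ge\e^{-x}\big)\ge1-C/M_n .
\end{equation}

\subsubsection{The Sieve}
Write $f=\sum_{B\in\mB}\theta_B\one_B$, where $\theta_B$ is the sum of the heights of all leaves equal to $B$. Given the tree structures, the $\theta_B$ are independent Cauchy variables. Their scales $\omega_B\ge0$ sum to $\bar K=T^{-1}\sum_tK^t$. Put
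$$N(\theta)=\sum_B\min(1,|\theta_B|/\tau).$$
Given the structures,
$$\E\min(1,|\theta_B|/\tau)\le n^{-2p}+\int_{n^{-2p}}^1\frac{\omega_B}{\tau y}\,\d y=n^{-2p}+2p\ell\,\omega_B/\tau .$$
Since $\e^y\le1+2y$ on $[0,1]$, it follows that
$$\E_\Pi\,\e^{N(\theta)}\le\E\exp\{2+4p\ell\bar K/\tau\}\le\e^{C\ell/\tau}.$$
The last step uses independence of the trees, \eqref{size} and Jensen's inequality, which applies because $\ell/(T\tau)\to0$.

On the event in \eqref{evidence},
$$\Pi(N(\theta)>3x\mid Y)\le\e^x\int_{N(\theta)>3x}\frac{p_f}{p_0}\,\d\Pi .$$
The right side has $\P_0^n$-mean at most $\exp(-2x+C\ell/\tau)$, which tends to zero. We may thus restrict attention to $N(\theta)\le u:=3x$.

\subsubsection{The Likelihood on the Sieve}
For $\mS\subset\mB$, let $P_\mS$ be the projection onto the span of $V$, $f_0$ and $\{\one_B:B\in\mS\}$. With probability tending to one,
\begin{equation}\label{noise}
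\max_B|\varepsilon'e_B|\le C\qquad\text{and}\qquad|P_\mS\,\varepsilon|^2\le C(D_n+|\mS|\,\ell)\ \text{ for all }\mS .
\end{equation}
The first bound follows from \eqref{lowrank} and a union bound. For the second, use $\P(\chi^2_k>2k+3y)\le\e^{-y}$ with $y=(2p+1)(|\mS|+1)\ell$, and note that there are at most $n^{2pj}$ sets $\mS$ of size $j$.

Assume \eqref{noise} and $N(\theta)\le u$. At most $u$ of the coefficients satisfy $|\theta_B|>\tau$. The vector
$$v=(I-P)\sum_{|\theta_B|\le\tau}\theta_B\one_B$$
lies in the convex hull of $\{\pm ue_B\}$, so it is the mean of a random element of that set. Following Maurey's argument \citep{pisier}, average $\lceil u\rceil$ independent copies of this element. The mean squared distance to $v$ is at most $u$, so some realization $\tilde v$ satisfies $|v-\tilde v|^2\le u$. By \eqref{noise}, $|\varepsilon'(v-\tilde v)|\le Cu$.

The vector $f-v+\tilde v-f_0$ lies in the range of $P_\mS$ for a set with $|\mS|\le2u+1$. Therefore
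$$\varepsilon'(f-f_0)\le|P_\mS\,\varepsilon|\,\big(|f-f_0|+\sqrt u\big)+Cu\le\tfrac14|f-f_0|^2+Cx\ell .$$
It follows that $p_f/p_0\le\exp\{-|f-f_0|^2/4+Cx\ell\}$ on the sieve.

If $\|f-f_0\|_L>M_n\epsilon_n(f_0)$, then $|f-f_0|^2>M_nx\ell$. On the events \eqref{evidence} and \eqref{noise}, the posterior mass of such $f$ within the sieve is thus at most $\exp\{x+Cx\ell-M_nx\ell/4\}$. This tends to zero. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:lower}
Put $k=\lceil4n\epsilon^2\rceil$ and $m=\lfloor n/k\rfloor$. Then $36\le k\le5n\epsilon^2\le n$ and $m\ge1/(10\epsilon^2)$. Cutting along the first coordinate gives $k$ disjoint boxes with $m$ observations each. Let $P$ be the projection onto the span of their indicators.

Since $W$ is independent of $\varepsilon=Y-f_0$, the variable $|P(\varepsilon+W)|^2$ has the law of $2\chi_k^2$. By Chebyshev's inequality, it is at least $k$ with probability at least $1-8/k>1/2$. This event and the two events of the theorem therefore have a common point. At that point,
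$$\sqrt k\le|P(\varepsilon+W)|\le|f-f_0|+|P(f-Y-W)|\le\frac{\sqrt k}2+\Delta\sqrt{k/m}.$$
Hence $\Delta\ge\sqrt m/2\ge1/(7\epsilon)$. \qed

\end{document}
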